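# The Square Root in ARock: An Exact Step-Size Limit and a Sharp Price of Asynchrony for Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For pseudo-contractive operators, the best known guarantee for the asynchronous block-coordinate method ARock depends on the delay bound $\tau$ and the number of blocks $m$ through $\tau/m+\sqrt{\tau/m}$. The square root dominates throughout the regime of linear speedup. We show that it is a property of the algorithm and determine its coefficient. Our main tool is an inequality for partly unpredictable random sequences, whose best constant $\Theta$ is given by a Szegő-type integral. ARock converges linearly for every step-size below $1/(1+\Theta)$. This limit is exact if the operator may depend on the past. For a single smooth operator, it is exact up to a factor $1-3/\tau$ in $\Theta$. For a fixed contraction modulus $c$ and many blocks, we prove that asynchrony multiplies the worst-case iteration count of optimally tuned ARock by $1+2c\sqrt{\tau/m}+\mathcal O(\tau/m)$.

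## 1 Introduction

Large fixed-point problems are often solved by letting many processors update a shared vector without waiting for each other. This eliminates idle time, but each update is then computed from outdated information. To decide how many processors to use and how to tune them, one needs to know how many additional iterations the outdated information costs.

ARock [1] is a standard method of this kind. Its early analyses guarantee linear speedup for delays up to order $\sqrt m$ [2]. Feyzmahdavian and Johansson [3] extended this range to $\tau=o(m)$. Write
$$\lambda=\frac{\tau}{m},\qquad \Gamma=\lambda+\sqrt\lambda .$$
They proved that, for a pseudo-contraction with modulus $c$, the step-size $1/(1+5\Gamma)$ gives
$$\mathbb E\|x_k-x^\star\|^2\le\Big(1-\frac{1-c^2}{m(1+6\Gamma)}\Big)^k\|x_0-x^\star\|^2 .\tag{1}$$

The term $\lambda$ has a clear meaning: it is the expected number of writes to a given block during one delay. The term $\sqrt\lambda$ comes from applying Young's inequality to a sum of zero-mean sampling errors. One might expect these errors to average out, yet their contribution dominates (1) whenever $\tau\ll m$. If the delay is one percent of the number of blocks, does ARock lose a few percent of its efficiency, or about twenty percent?

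We answer this question under the operator assumption of [3]. Our contributions are the following.

- We prove a sequence result that bounds the correlation between a random sequence and its recent past, and we find its best constant $\Theta$ explicitly.
- We show that $1/(1+\Theta)$ is the step-size limit of ARock over pseudo-contractions, where $\Theta=2\sqrt\lambda+\mathcal O(\lambda)$. As $m\to\infty$ with $\lambda$ fixed, a single smooth operator attains this limit in each of two familiar settings: inconsistent reads with independent ages, and consistent reads with history-dependent delays.
- We replace the factor $1+6\Gamma$ in (1) by $1+2c\sqrt\lambda+\frac52\lambda$. We then prove that, for every $c$, no constant step-size improves the coefficient $2c$.

### 1.1 Notation and Preliminaries

Vectors in $\mathbb R^d$ consist of $m\ge2$ blocks, $P_i$ is the orthogonal projection onto block $i$, and $\|\cdot\|$ is the Euclidean norm. We write $|x|=(\|P_1x\|,\dots,\|P_mx\|)$ for the vector of block norms. Inequalities between vectors are componentwise. We set $(a)_+=\max\{a,0\}$ and $\mu=1-c^2$, and we assume $\tau\ge1$. Terms of a sequence with negative index are zero. The mean of a $2\pi$-periodic function $f$ is denoted by $\mathrm M[f]$. An operator is *smooth* if it is infinitely differentiable.

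## 2 Lyapunov Analysis of ARock

Let $T:\mathbb R^d\to\mathbb R^d$ and $S=I-T$. From a deterministic $x_0$, ARock with step-size $\gamma>0$ generates
$$x_{k+1}=x_k-\gamma P_{i_k}S(\hat x_k),\qquad \hat x_k=x_k-\sum_{j\in J_k}(x_{j+1}-x_j).\tag{2}$$
Here $J_k$ is the set of updates that are missing from the read $\hat x_k$, as in [1, 3]. The read is *consistent* if $J_k=\{k-\tau_k,\dots,k-1\}$, so that $\hat x_k=x_{k-\tau_k}$.

**Assumption 2.1.**

1. *(Pseudo-contractivity)* There are $x^\star$ and $c\in(0,1)$ such that $\|T(x)-x^\star\|\le c\|x-x^\star\|$ for all $x$.
2. *(Bounded delay)* $J_k\subseteq\{(k-\tau)_+,\dots,k-1\}$.
3. *(Sampling)* There is a filtration $\{\mathcal F_k\}$ such that $i_0,\dots,i_{k-1}$ and $J_0,\dots,J_k$ are $\mathcal F_k$-measurable, and $i_k$ is uniform on $\{1,\dots,m\}$ and independent of $\mathcal F_k$.

Thus $J_k$ may depend on earlier indices, but not on $i_k$. This covers the model of [2, 4], in which each block of $\hat x_k$ has its own age. We write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$, take $x^\star=0$ in all derivations, and define
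$$s_k=S(\hat x_k),\qquad u_k=P_{i_k}s_k,\qquad e_k=\sum_{j\in J_k}u_j,\qquad V_k=\mathbb E\|x_k\|^2 .$$

Squaring $\|\hat x_k-s_k\|\le c\|\hat x_k\|$ gives
$$2\langle \hat x_k,s_k\rangle\ge\|s_k\|^2+\mu\|\hat x_k\|^2 .\tag{3}$$
We also have $x_k=\hat x_k-\gamma e_k$ and
$$\mathbb E_k\|x_{k+1}\|^2=\|x_k\|^2-\frac{2\gamma}m\langle x_k,s_k\rangle+\frac{\gamma^2}m\|s_k\|^2 .$$
Together these yield the inequality that underlies the analyses in [2, 3]:
$$V_{k+1}\le V_k+\frac\gamma m\,\mathbb E\Big[-\mu\|\hat x_k\|^2-(1-\gamma)\|s_k\|^2+2\gamma\langle s_k,e_k\rangle\Big].\tag{4}$$

To control the last term, let $v_k=|u_k|$ and $w_k=\sum_{l=1}^\tau v_{k-l}$. Then $|e_k|\le w_k$ for every choice of $J_k$, and $\mathbb E_kv_k=|s_k|/m$. Hence
$$\mathbb E\langle s_k,e_k\rangle\le m\,\mathbb E\langle v_k,w_k\rangle,\qquad \|\mathbb E_kv_k\|^2=\frac1m\mathbb E_k\|v_k\|^2=\frac{\|s_k\|^2}{m^2}.\tag{5}$$
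Only a fraction $1/m$ of the energy of $v_k$ is therefore predictable from the past. The next section determines how strongly such a sequence can correlate with its last $\tau$ terms.

## 3 Sequence Results for Partly Unpredictable Iterations

For $p\in(0,1)$ and $t>2\tau$, define
$$B(\theta)=2\sum_{l=1}^\tau\cos l\theta,\qquad G(t)=\exp\mathrm M[\log(t-B)],$$
and
$$\Theta(p,\tau)=\inf_{t>2\tau}\big\{t-(1-p)G(t)\big\}.\tag{6}$$
The number $G(t)$ is the Szegő–Kolmogorov prediction error of the spectral density $t-B$ [5]. For example, $\tau=1$ gives $t=G+1/G$, and hence $\Theta(p,1)=2\sqrt p$.

**Lemma 3.1.** *Let $v_k$ be non-negative, square-integrable, $\mathcal F_{k+1}$-measurable random vectors with $\mathbb E\|\mathbb E_kv_k\|^2\le p\,\mathbb E\|v_k\|^2$, and let $w_k=\sum_{l=1}^\tau v_{k-l}$. Fix $q\in(0,1]$ and set $R=q^{-\tau/2}$. Then, for every $K$,*
$$2\sum_{k=0}^Kq^{-k}\,\mathbb E\langle v_k,w_k\rangle\le R\,\Theta(p,\tau)\sum_{k=0}^Kq^{-k}\,\mathbb E\|v_k\|^2,\tag{7}$$
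$$\sum_{k=0}^Kq^{-k}\,\mathbb E\|w_k\|^2\le R^2(\tau\sqrt p+\sqrt\tau)^2\sum_{k=0}^Kq^{-k}\,\mathbb E\|v_k\|^2.\tag{8}$$

*Proof.* See Appendix A.1. ∎

Inequality (8) uses the splitting into conditional means and martingale differences from [3]. The new ingredient is (7). Its constant is approached by sequences of exactly the kind that a single block of ARock produces.

**Lemma 3.2.** *Let $\xi_0,\xi_1,\dots$ be independent Bernoulli$(p)$ variables. There are non-negative functions $a_k=a_k(\xi_0,\dots,\xi_{k-1})$ such that $v_k=\xi_ka_k$ satisfies*
$$\lim_{K\to\infty}\frac{2\sum_{k<K}\sum_{l=1}^\tau\mathbb E[v_kv_{k-l}]}{\sum_{k<K}\mathbb E[v_k^2]}=\Theta(p,\tau).$$
*If the terms with $l=1$ are omitted, the lower limit is at least $(1-3/\tau)\,\Theta(p,\tau)$.*

*Proof.* See Appendix A.2. ∎

The next result describes the size of the constant.

**Lemma 3.3.** *With $\lambda=p\tau$,*
$$2\max\{\lambda,\sqrt\lambda\}\le\Theta(p,\tau)\le2(\lambda+\sqrt\lambda).\tag{9}$$
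*If $\tau\to\infty$ and $p\tau\to\lambda_0\in(0,\infty)$, then $\Theta(p,\tau)$ converges to*
$$\Theta_\infty(\lambda_0)=2\inf_{s>1}s\big(\lambda_0+I(s)\big),\qquad I(s)=\frac1{2\pi}\int_{\mathbb R}\Big[-\log\Big(1-\frac{\sin y}{sy}\Big)-\frac{\sin y}{sy}\Big]dy.\tag{10}$$

*Proof.* See Appendix A.3. ∎

## 4 Applications to ARock

From now on, $\Theta$ stands for $\Theta(1/m,\tau)$.

### 4.1 The Step-Size Limit

We first ask which step-sizes are safe for every contraction modulus.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\gamma=h/(1+\Theta)$ with $h\in(0,1)$. Then, for every $k$,*
$$\mathbb E\|x_k-x^\star\|^2\le\Big(1-\frac1N\Big)^k\|x_0-x^\star\|^2,\qquad N=\frac{m(1+\Theta)}{h(1-c^2)}+\frac{3\tau}{1-h}.$$
*The same bound holds if $T$ is replaced at iteration $k$ by an $\mathcal F_k$-measurable pseudo-contraction $T_k$ with fixed point $x^\star$ and modulus $c$.*

*Proof.* See Appendix B.1. ∎

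The converse shows that this range cannot be enlarged. We say that a run *diverges* if $\|x_k\|$ grows exponentially.

**Theorem 4.2.** *Let $\delta\in(0,1)$.*

1. *If $\gamma(1+\Theta)>1$, there are $\mathcal F_k$-measurable linear contractions $T_k$ with a common modulus $c<1$ for which ARock with $\hat x_k=x_{(k-\tau)_+}$ diverges almost surely.*
2. *If $\tau\ge4$ and $\gamma\big(1+(1-3/\tau)\Theta\big)>1$, there is a single smooth pseudo-contraction for which ARock diverges with probability at least $1-\delta$. The sets of missing updates are deterministic:*
$$J_k=\{(k-\tau)_+,\dots,k-2\}.\tag{11}$$
3. *Let $m\to\infty$ and $\tau/m\to\lambda_0\in(0,\infty)$, and suppose that $\gamma(1+\Theta_\infty(\lambda_0))>1$. For all large $m$, there is a single smooth pseudo-contraction for which ARock diverges with probability at least $1-\delta$, with reads of either of the following types:*
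   - *(a) consistent reads whose delay $\tau_k\le\tau$ is a function of $i_0,\dots,i_{k-1}$;*
   - *(b) reads that take block $i$ from $x_{(k-\tau_{k,i})_+}$, where the age vectors $(\tau_{k,1},\dots,\tau_{k,m})\in\{0,\tau\}^m$ are i.i.d. and independent of all sampled indices.*

*Proof.* See Appendices B.2 and B.3. ∎

Let $\gamma^\star$ be the supremum of the step-sizes that guarantee mean-square convergence under Assumption 2.1. For all $m\ge2$ and $\tau\ge4$, the two theorems give
$$\Big(1-\frac3\tau\Big)\Theta\;\le\;\frac1{\gamma^\star}-1\;\le\;\Theta .$$
By (9), the square root cannot be removed from the step-size rule. Part 3 shows that the large-$m$ limit does not rely on the freedom in (2) to omit arbitrary subsets of updates.

The following table gives rounded values for large $m$. No proof depends on them.

| $\lambda=\tau/m$ | $0.01$ | $0.1$ | $1$ |
|---|---|---|---|
| Largest step-size in [3] | $0.65$ | $0.32$ | $0.09$ |
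| Exact limit $1/(1+\Theta_\infty(\lambda))$ | $0.83$ | $0.57$ | $0.23$ |

The limit also determines the cost of asynchrony for ill-conditioned problems. The smallest value of $N$ in Theorem 4.1 is $\big(\sqrt{m(1+\Theta)/\mu}+\sqrt{3\tau}\big)^2$. As $c\to1$, this is asymptotically $1+\Theta$ times the serial value $m/\mu$. Conversely, $T=cI$ without delays gives $V_k\ge(1-2\gamma(1-c)/m)^kV_0$. Hence no step-size $\gamma\le1/(1+\Theta)$ achieves a smaller asymptotic factor.

### 4.2 The Convergence Rate for a Fixed Modulus

The operators in Theorem 4.2 have modulus close to one. We now show that the square root also affects well-conditioned problems.

**Theorem 4.3.** *Let Assumption 2.1 hold and let*
$$0<\gamma\le\frac1{1+2c\sqrt\lambda+\frac52\lambda}.$$
*Then, for every $k$,*
$$\mathbb E\|x_k-x^\star\|^2\le\Big(1-\frac{\gamma(1-c^2)}m\Big)^k\|x_0-x^\star\|^2 .$$

*Proof.* See Appendix C.1. ∎

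This improves both the step-size and the rate in (1), for all $m$, $\tau$ and $c$. The leading correction is optimal.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Fix $c\in(0,1)$, $\lambda_0\in(0,1/30]$ and an integer $H\ge1$, and let $m\to\infty$ with $\lambda=\tau/m\to\lambda_0$. For all large $m$ and every $\gamma>0$, there are a smooth pseudo-contraction with modulus $c$, deterministic sets $J_k$ satisfying Assumption 2.1, and $x_0\ne x^\star$ such that*
$$\min_{k\le Hm}\mathbb E\|x_k-x^\star\|^2\ge\exp\Big(-(1-c^2)\big(1-2c\sqrt\lambda+C\lambda\big)H\Big)\|x_0-x^\star\|^2 .$$

*Proof.* See Appendix C.2. ∎

Fix a relative mean-square accuracy $\epsilon\le e^{-2}$ and a small $\lambda$. By Theorems 4.3 and 4.4, the worst-case number of iterations under the best constant step-size is, for all large $m$,
$$\Big(1+2c\sqrt\lambda+\mathcal O(\lambda)\Big)\frac m{1-c^2}\log\frac1\epsilon .$$

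**Remark 4.5.** The single operators in Theorems 4.2 and 4.4 are worst-case constructions. They use small auxiliary coordinates to learn about updates that are missing from their input, and then reinforce those updates. They satisfy the hypothesis under which (1) is proved, but they are not nonexpansive. Our lower bounds make no claim about the smaller class of fixed nonexpansive operators.

### 4.3 Comparison with Prior Work

Peng et al. [1] proved convergence for nonexpansive operators when $\gamma<1/(1+2\tau/\sqrt m)$. Hannah and Yin [2, 4] treated unbounded delays and obtained nearly serial complexity for delays well below $\sqrt m$. The closest result to ours is (1). Its proof bounds $\mathbb E\langle s_k,e_k\rangle$ separately at each iteration and then applies a deterministic sequence lemma. Lemma 3.1 treats the whole sum at once, which yields the best constant. Passing to block norms also allows $J_k$ to depend on earlier indices.

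For symmetric positive definite linear systems, Avron, Druinsky and Gupta [6] obtained the step-size $1/(1+2\rho\tau)$ under consistent reads, where $\rho$ measures the coupling between coordinates. Carson and Ma [7] obtained guarantees in terms of $\sqrt{\rho\tau}+\rho\tau$ under inconsistent reads, for schedules independent of the sampled coordinates. Both results are sufficient conditions.

The DEGAS method of Wu et al. [8] overwrites a block instead of incrementing it. For pseudo-contractions it loses only a factor $1+\lambda$, but its analysis requires consistent reads and delays independent of the indices. The lower bound of Cheung, Cole and Tao [9] concerns coordinate descent in a model where the read may depend on the coordinate currently being updated. Assumption 2.1 excludes such dependence, and our examples do not use it.

Several of our tools are borrowed. Spectral factorization and autoregressive extremal processes are classical in prediction theory [5], and slow rotations are a standard test case for averaged iterations. Storing a history in auxiliary coordinates has been used for lower bounds in stochastic convex optimization [10].

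## 5 Conclusions

We found the best constant in a correlation inequality for partly unpredictable sequences and showed that it determines the step-size limit of ARock for pseudo-contractions. We also identified the leading cost of asynchrony at every contraction modulus as $2c\sqrt{\tau/m}$. The square root in the guarantee of Feyzmahdavian and Johansson is therefore necessary under their operator assumption, both in the step-size and in the rate.

# Appendices

## A Proofs for Section 3

Fix $t>2\tau$ and write $G=G(t)$. The even trigonometric polynomial $t-B$ is strictly positive. By the Fejér–Riesz theorem [5], there is a real polynomial $A(z)=1-\sum_{l=1}^\tau\alpha_lz^l$ with no zeros in the closed unit disc such that
$$t-B(\theta)=G\,|A(e^{\mathrm i\theta})|^2 .\tag{12}$$
The constant factor equals $G$ because $\mathrm M[\log|A(e^{\mathrm i\theta})|]=\log|A(0)|=0$.

### A.1 Proof of Lemma 3.1

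The sequence $\tilde v_k=q^{-k/2}v_k$ satisfies the same hypothesis, and $q^{-k/2}w_k\le R\sum_{l=1}^\tau\tilde v_{k-l}$. It therefore suffices to treat $q=1$. We may also set $v_k=0$ for $k>K$.

Parseval's identity and (12) give, for every realization,
$$t\sum_k\|v_k\|^2-2\sum_k\langle v_k,w_k\rangle=G\sum_k\Big\|v_k-\sum_{l=1}^\tau\alpha_lv_{k-l}\Big\|^2 .$$
Since $\sum_l\alpha_lv_{k-l}$ is $\mathcal F_k$-measurable,
$$\mathbb E\Big\|v_k-\sum_l\alpha_lv_{k-l}\Big\|^2\ge\mathbb E\|v_k-\mathbb E_kv_k\|^2\ge(1-p)\,\mathbb E\|v_k\|^2 .$$
Taking expectations and minimizing over $t$ proves (7).

For (8), split $v_j=\mathbb E_jv_j+(v_j-\mathbb E_jv_j)$. Apply the Cauchy–Schwarz inequality to the sum of the first parts, and orthogonality to the sum of the second parts. The triangle inequality in $L^2$ then gives
$$\big(\mathbb E\|w_k\|^2\big)^{1/2}\le(\sqrt{p\tau}+1)\Big(\sum_{l=1}^\tau\mathbb E\|v_{k-l}\|^2\Big)^{1/2}.$$
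Square this and sum over $k$. Each index occurs at most $\tau$ times, which proves (8). ∎

### A.2 Proof of Lemma 3.2

The continuous function $G(t)\,\mathrm M[1/(t-B)]$ tends to $1$ as $t\to\infty$. It tends to $\infty$ as $t\downarrow2\tau$, because $\log(2\tau-B)$ is integrable and $1/(2\tau-B)$ is not. Fix $t$ at which it equals $1/(1-p)$.

Write $1/A(z)=\sum_{n\ge0}\psi_nz^n$. The coefficients decay exponentially, $\psi_0=1$, and (12) gives $\sum_n\psi_n^2=1/(1-p)$. For integers $l$, define
$$f_l=(1-p)\,G\;\mathrm M\Big[\frac{\cos l\theta}{t-B}\Big]=(1-p)\sum_{n\ge0}\psi_n\psi_{n+|l|}.$$
Then $f_0=1$. Using $B/(t-B)=t/(t-B)-1$, we also get
$$2\sum_{l=1}^\tau f_l=t-(1-p)G .\tag{13}$$

We first allow signed coefficients. Let $a_0=1$, $v_k=\xi_ka_k$, and $a_k=p^{-1}\sum_l\alpha_lv_{k-l}$ for $k\ge1$. The variables $\varepsilon_k=v_k-\sum_l\alpha_lv_{k-l}$ satisfy $\varepsilon_0=\xi_0$ and $\varepsilon_k=(\xi_k-p)a_k$ for $k\ge1$. They are pairwise orthogonal, and $v_k=\sum_n\psi_n\varepsilon_{k-n}$.

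Set $b_k=\mathbb E\varepsilon_k^2$, so that $b_0=p$. For $k\ge1$ we have $b_k=(1-p)\mathbb Ev_k^2=(1-p)\sum_{n\ge0}\psi_n^2b_{k-n}$, that is,
$$b_k=\sum_{n\ge1}\frac{1-p}p\,\psi_n^2\,b_{k-n}.$$
These weights form a probability distribution with finite mean, so $b_k/p$ is a renewal sequence. It is bounded by one. By the elementary renewal theorem, $K^{-1}\sum_{k<K}b_k$ has a positive limit. Since $\mathbb E[v_kv_{k-l}]=\sum_n\psi_n\psi_{n+l}b_{k-l-n}$, dominated convergence gives
$$\frac{\sum_{k<K}\mathbb E[v_kv_{k-l}]}{\sum_{k<K}\mathbb E[v_k^2]}\longrightarrow f_l .$$

Now replace each function $a_k$ by its absolute value. This preserves the denominator and cannot decrease any numerator. By (13), the ratio in the lemma has lower limit at least $t-(1-p)G\ge\Theta$. By (7), the ratio never exceeds $\Theta$. This proves the first claim and shows that $2\sum_{l=1}^\tau f_l=\Theta$.

For the second claim, it remains to show $2f_1\le3\Theta/\tau$. The expansion $1/(t-B)=\sum_nB^n/t^{n+1}$ shows that $f_l\ge0$, and clearly $f_l\le1$. For $l\ne0$, the identity $\mathrm M[\cos l\theta]=0$ reads
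$$tf_l=\sum_{j=1}^\tau(f_{l-j}+f_{l+j}).$$
For $1\le l\le\tau$, the right-hand side contains $f_0=1$. Hence $f_l\ge1/t$ and $1/t\le\Theta/(2\tau)$. For $l=1$, the same identity gives $tf_1\le2+\Theta$. Using $t>2\tau$, we obtain
$$2f_1\le\frac4t+\frac{2\Theta}t\le\frac{3\Theta}\tau .\qquad∎$$

### A.3 Proof of Lemma 3.3

Jensen's inequality gives $G(t)\le t$, so $\Theta\ge2p\tau=2\lambda$. For the upper bound, note that $\mathbb E\langle v_k,w_k\rangle=\mathbb E\langle\mathbb E_kv_k,w_k\rangle$. By the Cauchy–Schwarz inequality and (8), the ratio in Lemma 3.2 is at most $2\sqrt p(\tau\sqrt p+\sqrt\tau)=2(\lambda+\sqrt\lambda)$.

To prove $\Theta\ge2\sqrt\lambda$, take $v_0=\xi_0$ and $v_k=\xi_kw_k/\sqrt\lambda$ for $k\ge1$. For $k\ge1$,
$$v_kw_k=\sqrt\lambda\,v_k^2,\qquad \mathbb Ev_k^2=\frac1\tau\mathbb Ew_k^2\ge\frac1\tau\sum_{l=1}^\tau\mathbb Ev_{k-l}^2 .$$
If $Q=\sum_k\mathbb Ev_k^2$ were finite, summing the last inequality would give $Q-p\ge Q$. Hence $Q=\infty$, and letting $K\to\infty$ in (7) with $q=1$ proves the bound.

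For the limit, put $t=2\tau s$, $\ell(u)=-\log(1-u)-u$, and $\varphi_\tau(y)=B(y/\tau)/(2\tau)$. Since $\mathrm M[B]=0$, the expression minimized in (6) equals
$$F_\tau(s)=2\tau s\Big(1-(1-p)e^{-I_\tau(s)/\tau}\Big),\qquad I_\tau(s)=\frac1{2\pi}\int_{-\pi\tau}^{\pi\tau}\ell\big(\varphi_\tau(y)/s\big)\,dy .$$
We have $\varphi_\tau(y)\to\sin y/y$, and $|\varphi_\tau(y)|\le\min\{1,\pi/|y|\}$ on the domain of integration. For fixed $s>1$, the function $\ell(u/s)$ is bounded by a multiple of $u^2$ on $[-1,1]$. Dominated convergence therefore gives $F_\tau(s)\to2s(\lambda_0+I(s))$, so $\limsup\Theta\le\Theta_\infty(\lambda_0)$.

Conversely, $F_\tau(s)\ge2p\tau s$, so only a bounded range of $s$ matters. Moreover, $F_\tau(s)/s$ is non-increasing in $s$. Rounding $s$ up to the grid $\{(1+\delta)^j:j\ge1\}$ thus increases $F_\tau$ by a factor of at most $1+\delta$. Convergence at finitely many grid points gives $\liminf\Theta\ge\Theta_\infty(\lambda_0)/(1+\delta)$ for every $\delta>0$. ∎

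## B Proofs for Subsection 4.1

Fix $q\in(0,1)$ and $K$, and let $R=q^{-\tau/2}$ and $W=\sum_{k=0}^Kq^{-k}\mathbb E\|s_k\|^2$. Lemma 3.1 with $p=1/m$, together with (5) and $|e_k|\le w_k$, gives
$$2\sum_{k=0}^Kq^{-k}\mathbb E\langle s_k,e_k\rangle\le R\,\Theta\,W,\qquad\sum_{k=0}^Kq^{-k}\mathbb E\|e_k\|^2\le R^2\Gamma^2W.\tag{14}$$
We will also use the following consequence of telescoping:
$$V_{k+1}\le qV_k+\frac\gamma m\mathbb ED_k\ \text{ for all }k,\quad\sum_{k=0}^Kq^{-k}\mathbb ED_k\le0\quad\Longrightarrow\quad V_{K+1}\le q^{K+1}V_0 .\tag{15}$$

### B.1 Proof of Theorem 4.1

Let $\eta=3\gamma\mu\lambda/(1-h)$. Young's inequality gives
$$\|\hat x_k\|^2\ge\frac{\|x_k\|^2}{1+\eta}-\frac{\gamma^2}\eta\|e_k\|^2 .$$
Substituting this in (4) yields the recursion in (15), with $q=1-\frac{\gamma\mu}{m(1+\eta)}=1-\frac1N$ and
$$D_k=-(1-\gamma)\|s_k\|^2+2\gamma\langle s_k,e_k\rangle+\frac{\gamma(1-h)}{3\lambda}\|e_k\|^2 .$$
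By (9), $\Gamma^2/\lambda=(1+\sqrt\lambda)^2\le\frac32(1+\Theta)$. From (14), $R\ge1$ and $\gamma(1+\Theta)=h$, we get
$$\sum_{k=0}^Kq^{-k}\mathbb ED_k\le\Big(-1+R^2\,\frac{h(3-h)}2\Big)W .$$
Bernoulli's inequality gives $R^{-2}\ge1-\tau/N\ge(2+h)/3$. Finally,
$$\frac{2+h}3-\frac{h(3-h)}2=\frac{(1-h)(4-3h)}6\ge0 ,$$
so (15) applies. The operator entered only through (3) and the $\mathcal F_k$-measurability of $s_k$. The proof therefore also covers the operators $T_k$. ∎

### B.2 Two Lemmas for the Lower Bounds

We first prescribe the residuals and then construct an operator that produces them. A *plan* consists of $x_0$, sets $J_k$ as in Assumption 2.1, and $\mathcal F_k$-measurable vectors $s_k$, each taking finitely many values. It defines $x_k$ and $\hat x_k$ through (2), with $s_k$ in place of $S(\hat x_k)$.

The *view* of iteration $k$ is the multiset defined recursively by
$$\omega_k=\{(i_j,\omega_j):\ 0\le j<k,\ j\notin J_k\}.$$
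It records the visible updates and what each of them saw. The set of all possible views is countable.

**Lemma B.1.** *Consider a plan with $s_k=\Phi(\hat x_k,\omega_k)$ for one fixed function $\Phi$. Let $\mathcal E$ be an event, $K\le\infty$ and $b>0$. Suppose that, on $\mathcal E$,*
$$\|\hat x_k-s_k\|\le c\|\hat x_k\|-b\qquad\text{for all }k<K .$$
*If $K=\infty$, suppose also that $\|\hat x_k\|\to\infty$ uniformly on $\mathcal E$. Add one coordinate, initially zero, to each block. Then there is a smooth pseudo-contraction with modulus $c$ and fixed point $0$ such that, on $\mathcal E$, the original coordinates of ARock follow the plan up to time $K$.*

*Proof.* Denote the added coordinates by $y\in\mathbb R^m$. Assign to the views positive numbers $\delta_\omega$ that are linearly independent over $\mathbb Q$ and satisfy
$$\big(\gamma(\tau+1)+\sqrt m\big)\sum_\omega\delta_\omega<b .$$
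Extend the plan by letting update $k$ add $\gamma\delta_{\omega_k}$ to coordinate $i_k$ of $y$. This corresponds to the prescription
$$T(\hat x_k,\hat y_k)=\big(\hat x_k-s_k,\ \hat y_k+\delta_{\omega_k}\mathbf 1\big).\tag{16}$$

Coordinate $i$ of $\hat y_k$ equals $\gamma\sum_{(i,\omega)\in\omega_k}\delta_\omega$. By linear independence, $\hat y_k$ determines $\omega_k$. Hence (16) never assigns two different values to the same point.

Since $\omega_k$ has between $k-\tau$ and $k$ members, each view occurs at most $\tau+1$ times in a run. Thus $\|\hat y_k+\delta_{\omega_k}\mathbf 1\|<b$. Let $\mathcal R$ be the set of points $(\hat x_k,\hat y_k)$ that occur on $\mathcal E$ with $k<K$. The value $T_r$ prescribed at each $r\in\mathcal R$ then satisfies $\|T_r\|<c\|r\|$.

Every bounded set contains only finitely many points of $\mathcal R$. Choose disjoint balls of radius at most one around these points, so small that $\|T_r\|\le c\|x\|$ throughout the ball around $r$. Let $\chi_r$ be a smooth function supported in that ball, with values in $[0,1]$ and $\chi_r(r)=1$. The locally finite sum $T=\sum_r\chi_rT_r$ is smooth and satisfies $\|T(x)\|\le c\|x\|$ everywhere. By induction on $k$, ARock follows the extended plan on $\mathcal E$. ∎

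The condition on $\Phi$ is easy to verify when the latest update is always visible:
$$\text{if }k-1\notin J_k\text{ for all }k\ge1,\text{ then }\omega_k\text{ determines }(i_0,\dots,i_{k-1}).\tag{17}$$
Indeed, $\omega_k$ then has nesting depth $k$, and its unique deepest member is $(i_{k-1},\omega_{k-1})$.

The second lemma converts correlation into growth. Identify each block with $\mathbb C$, let $x_0=(1,0,\dots,0)$, and write $z_k$ and $\hat z_k$ for the first blocks of $x_k$ and $\hat x_k$. Call iteration $k$ a *hit* if $i_k=1$, and let $\xi_k$ be the indicator of a hit. For $\mathcal F_k$-measurable numbers $a_k$ in a fixed finite subset of $[0,\infty)$, consider the plan
$$s_k=(1-\kappa e^{\mathrm i\varepsilon a_k})\,\hat x_k,\qquad\kappa=1-\varepsilon^3 .\tag{18}$$
All blocks except the first remain zero. Put
$$v_k=\xi_ka_k,\qquad Y_k=-(1-\gamma)v_k^2+2\gamma v_k\sum_{j\in J_k}v_j .$$

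**Lemma B.2.** *Suppose that, for some constant $\eta>0$,*
$$\liminf_{k\to\infty}\frac1k\sum_{j<k}Y_j\ge\eta\quad\text{almost surely}.\tag{19}$$
*Then the plan (18) diverges almost surely for all small $\varepsilon>0$. If, in addition, $a_k$ is a fixed function of $\omega_k$, then for every $\delta>0$ there is a single smooth pseudo-contraction for which ARock diverges with probability at least $1-\delta$.*

*Proof.* The constants below depend only on $\gamma$, $\tau$ and the bound on $a_k$. We have $z_{k+1}=z_k+r_k\hat z_k$, where
$$r_k=\gamma\xi_k(\kappa e^{\mathrm i\varepsilon a_k}-1)=\mathrm i\gamma\varepsilon v_k-\tfrac12\gamma\varepsilon^2v_k^2+\mathcal O(\varepsilon^3),\qquad|r_k|\le C_0\varepsilon .$$
Let $d_k=z_{k+1}/z_k-1$. If $|d_j|\le2C_0\varepsilon$ for all $j<k$ and $\varepsilon$ is small, then $z_k\neq0$ and $z_j/z_k=1+\mathcal O(\varepsilon)$ for $j\in J_k$. Consequently,
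$$\frac{\hat z_k}{z_k}=1-\sum_{j\in J_k}d_j\frac{z_j}{z_k}=1+\mathcal O(\varepsilon)$$
has modulus in $[\frac12,2]$. Since $d_k=r_k\hat z_k/z_k$, induction gives $|d_k|\le2C_0\varepsilon$ for all $k$.

It follows that $d_j=\mathrm i\gamma\varepsilon v_j+\mathcal O(\varepsilon^2)$. Substituting this back gives
$$d_k=\mathrm i\gamma\varepsilon v_k-\tfrac12\gamma\varepsilon^2v_k^2+\gamma^2\varepsilon^2v_k\sum_{j\in J_k}v_j+\mathcal O(\varepsilon^3).$$
Therefore
$$\log|z_{k+1}|^2-\log|z_k|^2=\log\big(1+2\operatorname{Re}d_k+|d_k|^2\big)=\gamma\varepsilon^2Y_k+\mathcal O(\varepsilon^3).$$
By (19), for small $\varepsilon$ there is a constant $\eta'>0$ such that $\liminf k^{-1}\log|z_k|>\eta'$ almost surely. This proves the first claim.

Since $|\hat z_k|\ge|z_k|/2>0$, the event $\mathcal E=\{|\hat z_k|\ge b'e^{\eta'k}\text{ for all }k\}$ has probability at least $1-\delta$ for small $b'>0$. Apply Lemma B.1 with $K=\infty$, $c=(1+\kappa)/2$ and $b=(c-\kappa)b'$. ∎

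### B.3 Proof of Theorem 4.2

**Parts 1 and 2.** Take $a_0,\dots,a_{K-1}$ from Lemma 3.2 with $p=1/m$. Repeat these functions over consecutive periods of length $K$, using the hits of the current period as their arguments.

Discard from $Y_k$ all products that involve two different periods. These products are non-negative. The remaining period sums are i.i.d., and by Lemma 3.2 their mean is positive for large $K$. In part 1 this uses all lags $1,\dots,\tau$, and in part 2 it uses the lags $2,\dots,\tau$. The strong law of large numbers gives (19).

Part 1 now follows from Lemma B.2 with $T_k=\kappa e^{\mathrm i\varepsilon a_k}I$. In part 2, $a_k$ is a function of $\omega_k$ by (17), so the second claim of Lemma B.2 applies.

**Part 3.** Since $Y_k$ is non-decreasing in $\gamma$, we may assume $\gamma\le1$ when verifying (19).

*A coarse strategy.* For an integer $L$, let $\nu=\lambda_0/(L+2)$ and $p_L=1-e^{-\nu}$. As $L\to\infty$, we have $Lp_L\to\lambda_0$ and $p_L/\nu\to1$. By Lemmas 3.2 and 3.3, we can therefore fix $L$, $K$ and non-negative functions $A_r=A_r(\zeta_0,\dots,\zeta_{r-1})$, $r<K$, such that
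$$-(1-\gamma)\,\nu\sum_{r<K}\mathbb EA_r^2+2\gamma\sum_{r<K}\sum_{l=1}^L\mathbb E[U_rU_{r-l}]>0 .\tag{20}$$
Here the $\zeta_r$ are independent Bernoulli$(p_L)$ variables and $U_r=\zeta_rA_r$. Let $\phi_0,\dots,\phi_{Q-1}$ be the values that these functions take. None of these choices depends on $m$.

Let $n=\lfloor\tau/(L+2)\rfloor$. Divide the iterations into consecutive *slots*, each ending with its $n$th non-hit, and group the slots into *periods* of $K$ slots. Within a period, let $N_r$ be the number of hits in slot $r$, and let $\zeta_r$ now denote the indicator of $N_r>0$. The $N_r$ are i.i.d. negative binomial variables with second moments bounded in $m$, and
$$\mathbb EN_r=\frac n{m-1}\to\nu,\qquad\mathbb P(N_r>0)=1-\Big(1-\frac1m\Big)^n\to p_L .$$

In each of the cases (a) and (b), we will define $a_k\in\{\phi_0,\dots,\phi_{Q-1}\}$ as a function of $\omega_k$. We will also give an event $\mathcal G$, determined by the randomness within the period, with $\mathbb P(\mathcal G)\to1$ and the following property for periods that start after time $\tau$:

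(P) On $\mathcal G$, every hit $k$ in slot $r$ has $a_k=A_r$, and $J_k$ contains all hits in slots $(r-L)_+,\dots,r-1$ of the period.

Granting (P), the sum of $Y_k$ over the period is, on $\mathcal G$, at least
$$-(1-\gamma)\sum_rA_r^2N_r+2\gamma\sum_r\sum_{l=1}^LU_rU_{r-l}.$$
Off $\mathcal G$, it is at least $-\max_j\phi_j^2\sum_rN_r$. These lower bounds are i.i.d. across periods, and their mean converges to the left-hand side of (20). The $Y_k$ are bounded, and the period lengths are i.i.d. with finite mean. Hence (19) holds for large $m$, and Lemma B.2 completes the proof.

It remains to establish (P). In both cases, $\mathcal G$ requires that the period contain at most $n/2$ hits, which has probability tending to one. Any two iterations within $L+1$ consecutive slots of the period are then less than $(L+1)n+n/2\le\tau-n/2$ apart.

*Case (a).* Let $a_k=\phi_j$, where $j$ is the number of members of $\omega_k$ modulo $Q$. For a consistent read, the number of members is $k-\tau_k$. Take $m$ so large that $Q\le n/2$. Set $\tau_k=0$ for $k<\tau$. For $k\ge\tau$ in slot $r$, choose $\tau_k\in\{\tau-Q+1,\dots,\tau\}$ so that $a_k=A_r$. This choice depends only on $i_0,\dots,i_{k-1}$. Since $\tau_k>\tau-n/2$, property (P) holds.

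*Case (b).* Independently of everything else, declare each iteration a *checkpoint* with probability $m^{-1/2}$. Block 1 has age $0$ at checkpoints and age $\tau$ otherwise. All other blocks always have age $0$.

Every view contains all earlier non-hits, so it determines the period and slot of its iteration. Say that a hit is *reported* to $k$ if it belongs to the view of a member of $\omega_k$. Then $\omega_k$ also determines the slots of all reported hits. For $k$ in slot $r$, define $a_k$ by evaluating $A_r$ on the hits of the current period that are reported to $k$.

Add two requirements to $\mathcal G$: no hit in the period is a checkpoint, and a checkpoint lies between any two consecutive hits in the period. A given hit is a checkpoint with probability $m^{-1/2}$. The probability that the next hit occurs no later than the next checkpoint is also at most $m^{-1/2}$. The expected number of hits is bounded, so $\mathbb P(\mathcal G)\to1$.

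On $\mathcal G$, consider a hit $k$. If it is not the first hit of the period, a checkpoint lies between the preceding hit and $k$. This checkpoint is a non-hit, so it is visible to $k$, and it has seen all earlier hits. Thus $a_k=A_r$, and the same holds trivially for the first hit. Finally, $k$ is not a checkpoint, so $J_k$ contains every hit among the preceding $\tau$ iterations. This proves (P). ∎

## C Proofs for Subsection 4.2

### C.1 Proof of Theorem 4.3

Let $g_k=s_k-\mu\hat x_k$. By (3),
$$\|g_k\|^2=\|s_k\|^2-\mu\big(2\langle s_k,\hat x_k\rangle-\mu\|\hat x_k\|^2\big)\le c^2\|s_k\|^2 .$$
Substitute the identity $\|\hat x_k\|^2=\|x_k\|^2+2\gamma\langle\hat x_k,e_k\rangle-\gamma^2\|e_k\|^2$ in (4). This gives the recursion in (15), with $q=1-\gamma\mu/m$ and
$$D_k=-(1-\gamma)\|s_k\|^2+2\gamma\langle g_k,e_k\rangle+\mu\gamma^2\|e_k\|^2 .$$
Put $\vartheta=2c\sqrt\lambda+\frac52\lambda$, so that $1-\gamma\ge\gamma\vartheta$. By the Cauchy–Schwarz inequality and (14), it suffices to prove
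$$2cR\Gamma+\mu\gamma R^2\Gamma^2\le\vartheta .\tag{21}$$

Let $\Delta=1+\vartheta-\mu\lambda\ge1+2c\sqrt\lambda+\frac32\lambda$. Bernoulli's inequality gives $R^{-2}\ge1-\gamma\mu\lambda$. Hence $\gamma R^2\le1/\Delta$ and $2R\le1+R^2\le2+\mu\lambda/\Delta$. The left-hand side of (21) is therefore at most
$$2c\Gamma+\mu\lambda\,\frac{c\Gamma+(1+\sqrt\lambda)^2}\Delta .$$
The numerator is at most $2+c\sqrt\lambda+3\lambda\le2\Delta$. Thus the whole expression is at most $2c\sqrt\lambda+2(c+\mu)\lambda$. Since $c+\mu\le\frac54$, inequality (21) follows. ∎

### C.2 Proof of Theorem 4.4

If $\gamma>2$, take $T=0$ and $J_k=\emptyset$. Then $\|x_k\|$ never decreases, and the claim holds. Assume from now on that $\gamma\le2$, and take $m$ so large that $\lambda\le1/28$. Write $p=1/m$, and note that $p\le\lambda$. All $\mathcal O(\cdot)$ constants below are absolute, and all estimates are uniform in $\gamma$.

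**Step 1: a scalar process.** Let $\xi_k$ be independent Bernoulli$(p)$ variables. Set $z_0=1$ and $\bar z_k=z_{(k-\tau)_+}$, and define
$$z_{k+1}=z_k-\gamma\xi_k\sigma_k,\qquad\sigma_k=\mu\bar z_k+\beta_kn_k,\qquad n_k=\sum_{j=(k-\tau)_+}^{k-1}(\xi_j-p)\sigma_j .$$
Write $X_k=\mathbb Ez_k^2$ and $\bar X_k=\mathbb E\bar z_k^2$. The deterministic coefficients $\beta_k\ge0$ are zero for $k<\tau$. For $k\ge\tau$ they are defined by
$$\beta_k^2\,\mathbb En_k^2=(1-\lambda)c^2\mu\bar X_k .$$

By martingale orthogonality, $\mathbb E[\bar z_kn_k]=0$ and $\mathbb En_k^2=p(1-p)\sum_j\mathbb E\sigma_j^2$. Consequently, for all $k$,
$$\mu^2\bar X_k\le\mathbb E\sigma_k^2\le\mu\bar X_k,\qquad\mathbb E(\bar z_k-\sigma_k)^2\le c^2(1-\mu\lambda)\bar X_k ,\tag{22}$$
and $\mathbb E\sigma_k^2=\mu(1-c^2\lambda)\bar X_k$ for $k\ge\tau$. Moreover,
$$X_{k+1}-X_k=p\big(-2\gamma\,\mathbb E[z_k\sigma_k]+\gamma^2\,\mathbb E\sigma_k^2\big).\tag{23}$$

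If $\bar X_k\le2X_k$, then (22) and (23) give $|X_{k+1}-X_k|\le14pX_k$. Since $(1-14p)^\tau\ge\frac12$, induction shows that both inequalities hold for all $k$. In particular, $X_k>0$ and
$$X_j=(1+\mathcal O(\lambda))X_k\qquad\text{whenever }|j-k|\le2\tau .$$
Together with (22), the same induction shows that each $\beta_k$ is well defined and that $\beta_k^2=\mathcal O(1/(\mu\lambda))$.

**Step 2: its rate of decay.** We have $z_k=\bar z_k-\gamma n_k-\gamma p\sum_{j=(k-\tau)_+}^{k-1}\sigma_j$. Hence
$$\mathbb E[z_k\sigma_k]=\mu\bar X_k-\gamma\beta_k\,\mathbb En_k^2+\mathcal O(\mu\lambda)X_k .$$
For $k\ge2\tau$, we have $\mathbb En_k^2=\lambda\mu(1+\mathcal O(\lambda))X_k$, and so $\beta_k\mathbb En_k^2=c\mu\sqrt\lambda\,(1+\mathcal O(\lambda))X_k$. Substituting in (23) gives
$$1-\frac{X_{k+1}}{X_k}=p\mu\Big(2\gamma-\gamma^2(1+2c\sqrt\lambda)+\mathcal O(\lambda)\Big)\le p\mu\big(1-2c\sqrt\lambda+\mathcal O(\lambda)\big).$$
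The last step uses $2\gamma-a\gamma^2\le1/a$ for $a>0$. For $k<2\tau$, the same formulas bound the left-hand side from above by $\mathcal O(p\mu)$. Multiplying over $k$ and using $H\ge1$, we obtain an absolute constant $C_1>0$ such that
$$X_k\ge\exp\big(-\mu(1-2c\sqrt\lambda+C_1\lambda)H\big),\qquad k\le Hm .\tag{24}$$

**Step 3: concentration over blocks.** Run one copy of the scalar process in each block $i$, with $\xi_k=\mathbf 1\{i_k=i\}$. Collect the copies of $z_k$, $\bar z_k$ and $\sigma_k$ into vectors $x_k$, $\bar x_k$ and $s_k$. Together with the sets (11), this defines a plan with $\|x_0\|^2=m$.

Let $N_i$ count the updates of block $i$ during the first $Hm$ iterations. We claim that, for $k\le Hm$, the $i$th entries of $x_k$, $s_k$ and $\bar x_k-s_k$ are bounded in absolute value by $\Lambda^{1+N_i}$. Here $\Lambda\ge2$ depends only on $c$, $\lambda_0$ and $H$. To see this, let $M_k=1+\sum_{j<k}(\xi_j+p)|\sigma_j|$ and $\bar\beta=2+\sup_k\beta_k$. Then $|z_j|\le2M_k$ for $j\le k$, and $|n_k|\le M_k$. Therefore
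$$|\sigma_k|\le\bar\beta M_k,\qquad M_{k+1}\le\big(1+\bar\beta(\xi_k+p)\big)M_k .$$
It follows that $M_k\le(1+\bar\beta)^{N_i}e^{\bar\beta H}$, which proves the claim.

Let $\ell=\log m/(10\log\Lambda)$. The binomial tail bound $\mathbb P(N_i>\ell)\le(eH/\ell)^\ell$ shows that all $N_i\le\ell$ with probability $1-o(1)$. In each of the sums $\|x_k\|^2$ and $\|\bar x_k-s_k\|^2$, discard the blocks with $N_i>\ell$. This changes the mean by $o(m)$, because $\mathbb E\Lambda^{4N_i}$ is bounded.

Changing one sampled index affects only two blocks, so it changes either truncated sum by at most $2\Lambda^2m^{1/5}$. By McDiarmid's inequality [11], a function of $n$ independent variables with differences bounded by $D$ deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/(nD^2))$. Take $n=Hm$ and $a=m^{4/5}$, and apply a union bound over $k$. Using (22), we obtain an event $\mathcal E$ of probability $1-o(1)$ on which all $N_i\le\ell$ and, uniformly for $k\le Hm$,
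$$\|x_k\|^2=mX_k+o(m),\qquad\|\bar x_k-s_k\|^2\le c^2(1-\mu\lambda)\,m\bar X_k+o(m).\tag{25}$$

**Step 4: a single operator.** Under (11), $\hat x_k$ differs from $\bar x_k$ by at most one update. Hence $\|\hat x_k-\bar x_k\|=o(\sqrt m)$ on $\mathcal E$. By (24) and (25), for large $m$,
$$\|\hat x_k-s_k\|\le c\|\hat x_k\|-1\qquad\text{on }\mathcal E,\text{ for all }k<Hm .$$
By (17), $s_k$ is a function of $\omega_k$. Lemma B.1 therefore provides a smooth pseudo-contraction with modulus $c$ for which ARock follows the plan on $\mathcal E$ up to time $Hm$. The added coordinates start at zero and can only increase the norm. The iterates of ARock thus satisfy
$$\mathbb E\|x_k\|^2\ge(1-o(1))\,X_k\,\|x_0\|^2,\qquad k\le Hm .$$
Combining this with (24) proves the theorem with $C=C_1+1$. ∎
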